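# The Polyak-Łojasiewicz Condition Only Matters at the Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which optimization methods converge under the Polyak-Łojasiewicz (PL) condition. For methods that ignore dummy variables, the answer is exactly those that find stationary points of arbitrary smooth non-convex functions. The reason is an extension theorem. If a non-negative smooth function satisfies the PL inequality on any set, then on that set it agrees to first order with a globally PL function of one more variable, whose condition number is at most 36 times larger. Without the extra variable, matching $N$ points in $\mathbb R^n$ ($n\ge3$) costs a factor of $N^{\Theta(1/n)}$ in the worst case. For separated points and odd $n$ we find the exact order, $N^{4/(n-1)}$. As an application, BFGS with exact line search can fail on a $C^\infty$ PL function with a unique minimizer.

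## 1 Story of the Question

This note is about the following question:

> "*For which algorithms can strong convexity be swapped for the PL condition?*"

In their retrospective, Karimi et al. [2026] recall expecting the swap to work for all algorithms, and they name acceleration as an exception. They leave open what separates the successes from the exceptions.

The usual proofs of success have two steps. One first shows that the method makes progress on any smooth function whenever the gradient is large, and then applies the PL inequality at the current iterate. Such a proof uses very little of the assumption. A globally PL function has quadratic growth and no spurious stationary points, and if it is $C^\infty$ it is a nonlinear least squares problem [Boumal et al., 2026]. The retrospective even records the criticism that these functions are "basically" strongly convex. So one might expect some method that needs global structure, such as BFGS, to converge under PL for a deeper reason.

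We show that this does not happen. Up to constant factors, a first-order method gains nothing from the PL inequality holding at points it does not visit.

### 1.1 Pointwise and Global PL

A function is *$L$-smooth* if its gradient is $L$-Lipschitz. For $0<\mu\le L$, let $\mathrm{PL}(\mu,L)$ be the class of $L$-smooth functions $F$ with finite infimum $F^*$ such that
$$\tfrac12\|\nabla F(z)\|^2\ge\mu\,(F(z)-F^*)\quad\text{for all }z.$$
We say that a non-negative function $f$ is *$\mu$-PL at the point $x$* if
$$\tfrac12\|\nabla f(x)\|^2\ge\mu f(x).\tag{1}$$
Here the infimum of $f$ need not be zero, and elsewhere $f$ may have any number of saddle points and local minima. Two functions *match* on a set if their values and gradients agree on it. Except where defined otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. In particular, they do not depend on the dimension.

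### 1.2 Contributions

1. One extra variable turns pointwise PL into global PL at a constant cost (Theorem 1). It follows that the naive interpolation conditions for PL functions are correct up to constants.
2. Without the extra variable, the worst-case cost for $N$ points in dimension $n\geq3$ stays bounded if and only if $\log N=O(n)$ (Theorem 2). The obstruction is a pair of linked spheres.
3. For each individual method that ignores dummy variables, convergence under PL is equivalent to convergence on general non-convex functions, both qualitatively and in rate (Theorem 3). BFGS and Polak-Ribière conjugate gradient lose convergence altogether under the swap (Corollary 2).

All longer proofs are in the appendices.

## 2 From Pointwise PL to Global PL

### 2.1 One Extra Variable

**Theorem 1.** *Let $f:\mathbb R^n\to[0,\infty)$ be $L$-smooth and let $0<\mu\le L$. There is an $F\in\mathrm{PL}(\mu/2,18L)$ on $\mathbb R^n\times\mathbb R$ with $F^*=0$ such that*

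- *$F(x,0)=f(x)$ for every $x$, and*
- *$\nabla F(x,0)=(\nabla f(x),0)$ at every $x$ where $f$ is $\mu$-PL.*

Wherever the gradient of $f$ is too small, the proof makes up the deficit with a slope in the new direction. A method that only evaluates gradients where (1) holds never sees this slope.

To state the consequence for interpolation, we recall a theorem that we use several times.

**Theorem** (Wells [1973]; see also Azagra et al. [2018]). *An arbitrary family of triples $(x_i,f_i,g_i)$ consists of points, values and gradients of an $L$-smooth function on $\mathbb R^n$ if and only if, for all $i$ and $j$,*
$$f_j\le f_i+\tfrac12\langle g_i+g_j,x_j-x_i\rangle+\tfrac L4\|x_i-x_j\|^2-\tfrac1{4L}\|g_i-g_j\|^2.\tag{2}$$

Samples from a function in $\mathrm{PL}(\mu,L)$ with optimal value zero satisfy (2) and also
$$2\mu f_i\le\|g_i\|^2\le 2Lf_i.\tag{3}$$
These necessary conditions are known not to be sufficient [Rubbens et al., 2026]. However, they are only off by constants.

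**Corollary 1.** *If a family of triples satisfies (2) and (3), then some $F\in\mathrm{PL}(\mu/2,36L)$ on $\mathbb R^{n+1}$ has $F^*=0$, $F(x_i,0)=f_i$ and $\nabla F(x_i,0)=(g_i,0)$ for all $i$.*

### 2.2 No Extra Variable

In one dimension the extra variable is clearly needed. The values $1,2,1$ at three consecutive points force a non-optimal stationary point between them. In higher dimensions the level sets can wind around the data, as in the "toilet flush" example of Karimi et al. [2026]. The next result measures what this winding costs.

Call a set $A$ *separated* if $\|a-a'\|\ge\|\nabla f(a)\|/L$ for all distinct $a,a'\in A$. In words, the points are at least one gradient step apart.

**Theorem 2.** *Let $f:\mathbb R^n\to[0,\infty)$ be $L$-smooth, and $\mu$-PL at each point of a non-empty set $A$ of at most $N$ points.*

**(a)** *If $n\ge3$, then $f$ is matched on $A$ by some $F\in\mathrm{PL}(\mu',L')$ on $\mathbb R^n$ with $F^*=0$ and*
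$$\frac{L'}{\mu'}\le C\,N^{8/\lfloor(n-1)/2\rfloor}\,\frac L\mu.$$

**(b)** *If $n\ge2$ and $A$ is separated, then the same holds with*
$$\frac{L'}{\mu'}\le C\,N^{4/(n-1)}\,\frac L\mu.$$

*In both cases $\mu'\le\mu$ and $L'\ge L$ depend only on $\mu$, $L$, $n$ and $N$.*

**(c)** *For every $n\ge2$ and $N\ge1$ there are such $f$, $\mu$, $L$ and a separated $A$ for which every $F\in\mathrm{PL}(\mu',L')$ on $\mathbb R^n$ that matches $f$ on $A$ has*
$$\frac{L'}{\mu'}\ge c\,N^{2/\lfloor n/2\rfloor}\,\frac L\mu.$$

For odd $n$ the exponents in (b) and (c) are equal. By (a), any $2^n$ points can be matched at a constant cost. By (c), the cost is unbounded once $(\log N)/n\to\infty$. The proof of (c) also gives, for every $n\ge2$, a compact set on which no smooth PL function matches $f$. Thus the extra variable in Theorem 1 cannot be removed in any dimension.

## 3 Replacing Strong Convexity (Again)

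### 3.1 Which Methods Work

We call the points $x_0,x_1,\dots$ where a method evaluates gradients its *iterates*. It may evaluate function values elsewhere, as in a line search. Tuning parameters count as part of the method and are held fixed.

A deterministic method, defined in all dimensions, *ignores dummy variables* if the following holds for each $k$. Let $x_j$ be its iterates on $f$. If $F(\cdot,0)=f$ and $\partial_yF(x_j,0)=0$ for all $j<k$, then its iterates on $F$ from $(x_0,0)$ are $(x_j,0)$ for all $j\le k$. Examples include gradient descent (GD) with the usual step size rules, momentum methods, nonlinear conjugate gradient, BFGS, L-BFGS, greedy coordinate descent, SignGD and Adam.

Write $\Delta_j=f(x_j)-\inf f$. For a given method we define two iteration counts, possibly infinite. Both are worst cases over all dimensions and starting points.

- $T_{\rm PL}(\mu,L)$ is the least $k$ such that, on every function in $\mathrm{PL}(\mu,L)$, some $j\le k$ has $\Delta_j\le\Delta_0/2$.
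- $T_{\rm NC}(\mu,L)$ is the least $k$ such that, on every $L$-smooth function that is bounded below, some $j\le k$ has $\frac12\|\nabla f(x_j)\|^2\le\mu\max\{\Delta_0,\Delta_j\}$.

If the iterates stay in the initial sublevel set, then $T_{\rm NC}$ is the usual non-convex complexity of reaching gradient norm $\sqrt{2\mu\Delta_0}$.

**Theorem 3.** *For every method that ignores dummy variables and all $0<\mu\le L/2$,*
$$T_{\rm PL}(2\mu,L)\ \le\ T_{\rm NC}(\mu,L)\ \le\ T_{\rm PL}(\mu/6,\,18L).$$
*Further, the following are equivalent:*

1. *$\inf_k\Delta_k=0$ on every smooth PL function, from every starting point.*
2. *$\inf_k\|\nabla f(x_k)\|^2/(1+\Delta_k)=0$ on every smooth function that is bounded below, from every starting point.*

The first inequality, and the implication from 2 to 1, are the usual two-step proof. The converses say that this proof is always available.

### 3.2 Global Theorems Are Local Theorems

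Neural network objectives are not globally PL, although they may satisfy (1) in the region that the method explores [Liu et al., 2022]. Our results move guarantees to this setting without any need to inspect their proofs.

Take any guarantee about the iterates, values and gradients of a method on $\mathrm{PL}(\mu/2,18L)$. If the method ignores dummy variables, the guarantee also holds on every non-negative $L$-smooth $f$ for as long as the iterates satisfy (1), with zero in place of the optimal value. Indeed, by Theorem 1 the run on $f$ is a run on $F$.

For an *arbitrary* deterministic first-order method on $\mathbb R^n$ with $n\ge3$, apply Theorem 2(a) to the set of all its queries. This gives the same conclusion, with other absolute constants, for the first $2^n$ queries as long as they satisfy (1).

Stochastic methods are covered too, because $F$ in Theorem 1 does not depend on the run. Let $g(x,\xi)$ be an unbiased gradient estimate for $f$. Then $\nabla F(x,y)+(g(x,\xi)-\nabla f(x),0)$ is an unbiased estimate for $F$ with the same variance. It equals $(g(x,\xi),0)$ at $(x,0)$ whenever $x$ satisfies (1). Suppose that appending a zero to all gradient estimates only appends a zero to the iterates. With shared randomness, the runs $x_k$ on $f$ and $z_k$ on $F$ then satisfy
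$$\mathbb E\big[f(x_k)\,\mathbf 1\{x_0,\dots,x_{k-1}\text{ satisfy (1)}\}\big]\le\mathbb E[F(z_k)-F^*].$$

### 3.3 Methods That Fail

Theorem 3 turns non-convex counter-examples into PL counter-examples. If we give up control of the constants, these can be made very regular.

**Proposition 1.** *Let $f\in C^r(\mathbb R^n)$ with $2\le r\le\infty$, and let $A$ be a non-empty compact set on which $\nabla f\ne0$. There is a smooth PL function $F\in C^r(\mathbb R^{n+1})$ such that:*

- *$F$ has a unique minimizer, and equals a strongly convex quadratic outside a compact set that does not contain this minimizer;*
- *$F(x,0)=f(x)$ on an open ball containing $A$, and $\partial_yF(x,0)=0$ on $A$;*
- *$F(x,0)\ge\min\{f(x),\,1+\max_Af\}$ for all $x$.*

With exact line searches, BFGS and Polak-Ribière conjugate gradient converge on smooth strongly convex $C^2$ functions [Powell, 1976; Polak and Ribière, 1969]. For general functions we have the following two published examples.

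- Dai [2013] gives a polynomial on $\mathbb R^4$ and a BFGS run with bounded iterates and gradients bounded away from zero. Each step size is one and is the unique minimizer of the line search function. See also Mascarenhas [2014].
- Powell [1984] gives a $C^2$ function with bounded level sets and a Polak-Ribière run with gradients bounded away from zero. Each step decreases the function and ends at a local minimizer along the search line.

**Corollary 2.** *There is a $C^\infty$ PL function on $\mathbb R^5$, with a Lipschitz gradient and a unique minimizer, on which BFGS with exact line search keeps its gradients bounded away from zero. The Polak-Ribière method, with Powell's line search, fails in the same way on a $C^2$ PL function with a Lipschitz gradient and a unique minimizer.*

By Theorem 1.1 of Boumal et al. [2026], the first of these functions equals $F^*+\|\varphi\|^2$ for a diffeomorphism $\varphi$. Thus BFGS can fail on a function that is strongly convex up to a smooth change of variables.

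## 4 Criticisms

- **The extension does not help to minimize $f$.** Minimizers of $F$ need not correspond to minimizers of $f$. The extension is a tool for analysis, and statements about the distance to the solution set of $F$ do not automatically transfer to $f$.
- **The constants are not tight.** We have not optimized them, and those in Theorem 2 are large. Exact worst-case rates need finer tools.
- **The exponent is not settled in every case.** It is exact only for separated sets in odd dimensions. For general sets our two exponents differ by a factor tending to 4, and we prove no upper bound for non-separated sets in the plane.
- **Only smooth first-order problems are covered.** Theorem 1 gives no control over higher derivatives, and we do not treat the proximal-PL condition.

## 5 Related Works

- **Interpolation under PL.** This is the closest line of work. Abbaszadehpeivasti et al. [2023] and Hong and Ling [2026] analyze GD through performance estimation problems that impose PL only at sampled points. Rubbens et al. [2026] derive stronger necessary conditions. Cortild and Ketels [2026] use a two-point inequality to obtain exact rates for GD, and note that interpolation conditions are unknown. These works give necessary conditions on the samples, while Corollary 1 gives sufficient ones. It shows that in dimension-free analyses all such strengthenings together are worth at most a constant factor in $L/\mu$, for any number of steps.
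- **Lower bounds.** Yue et al. [2023] rule out acceleration under PL, and Carmon et al. [2020] prove the corresponding bound for finding stationary points. These results use specific hard functions and concern the best possible method. Theorem 3 compares the two settings for each method separately.
- **PL on subsets.** Liu et al. [2022] and Chaudhry et al. [2026] prove convergence of particular methods when PL-type inequalities hold on a region or along the trajectory. We are not aware of an earlier general reduction of this setting to the global one.
- **Non-convergence under PL.** Mourrat [2026] shows that gradient descent-ascent can fail under a two-sided PL condition. In Corollary 2 the failing trajectories are those of Dai and Powell. What is new is that they occur on PL functions.
- **Adding a variable.** Liang et al. [2018] and Sohl-Dickstein and Kawaguchi [2019] remove bad local minima with auxiliary parameters. Theorem 1 shares this idea, but also needs uniform smoothness and PL constants, and unchanged gradients on a prescribed set.
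- **Tools.** Our envelopes are those of Lasry and Lions [1986]. Building a smooth extension from a minimum of local models follows Azagra et al. [2018]. Pairing a random projection with a topological obstruction follows Matoušek [1990]. Up to logarithms, the factors in Theorem 2(b,c) are the squares of his distortion bounds for embedding $N$-point metrics in $\mathbb R^{n-1}$.

## Appendix A One Extra Variable

A non-negative $L$-smooth function satisfies $\|\nabla f\|^2\le2Lf$, so $\sqrt{2f}$ is $\sqrt L$-Lipschitz. We call a real-valued $\phi$ *$\Lambda$-weakly convex* if $\phi+\frac\Lambda2\|\cdot\|^2$ is convex. We write $s_+=\max\{s,0\}$. The first lemma is standard.

**Lemma 1 (envelopes are smooth).** *Let $\phi$ be $\Lambda$-weakly convex and let $\psi(z)=\min_p\{\phi(p)+\Lambda\|z-p\|^2\}$. The minimizer is the unique $p$ with $2\Lambda(z-p)\in\partial\phi(p)$. The function $\psi$ is $2\Lambda$-smooth, with $\nabla\psi(z)=2\Lambda(z-p)$.*

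*Proof.* The objective is strongly convex in $p$, which gives the first claim. Put $v=2\Lambda(z-p)$. For two points $z,z'$, weak convexity gives $\langle v-v',p-p'\rangle\ge-\Lambda\|p-p'\|^2$. Expanding the square of $z-z'=(p-p')+(v-v')/(2\Lambda)$ then gives $\|v-v'\|\le2\Lambda\|z-z'\|$. Finally, $\psi(z')\le\psi(z)+\langle v,z'-z\rangle+\Lambda\|z'-z\|^2$. This and the symmetric inequality give $\nabla\psi(z)=v$. ∎

The next lemma lets us work with functions that are unbounded below and repair them afterwards.

**Lemma 2 (adding a floor).** *For every $\Lambda$-smooth $G$ there is a $2\Lambda$-smooth $F\ge0$ that matches $G$ on the set $\{\|\nabla G\|^2\le4\Lambda G\}$. If moreover $\frac12\|\nabla G\|^2\ge\nu G$ everywhere, with $0<\nu\le2\Lambda$, then $F\in\mathrm{PL}(\nu,2\Lambda)$ and $F^*=0$.*

*Proof.* Let $\phi(p)=\max_w\{G(p+w)-\Lambda\|w\|^2\}$. It is $\Lambda$-weakly convex, being a finite-valued supremum of such functions. By Lemma 1 applied to $-G$, the map $z\mapsto p(z)=z-\nabla G(z)/(2\Lambda)$ is a bijection, and
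$$\phi(p(z))=G(z)-\frac{\|\nabla G(z)\|^2}{4\Lambda},\qquad\nabla\phi(p(z))=\nabla G(z)=2\Lambda(z-p(z)).$$
Define $F(z)=\min_p\{\phi(p)_++\Lambda\|z-p\|^2\}$. This is non-negative, and it is $2\Lambda$-smooth by Lemma 1.

Suppose $\|\nabla G(z)\|^2\le4\Lambda G(z)$. Then $\phi(p(z))\ge0$, so $\nabla\phi(p(z))$ is a subgradient of $\phi_+$ at $p(z)$. Hence $p(z)$ is the minimizer defining $F(z)$, which gives $F(z)=G(z)$ and $\nabla F(z)=\nabla G(z)$.

At any other $z$, let $p$ be the minimizer. If $\phi(p)>0$, then $z=p+\nabla\phi(p)/(2\Lambda)$. This means $p=p(z)$, which contradicts $\phi(p(z))<0$. So $F(z)=\Lambda\|z-p\|^2$, and hence $\frac12\|\nabla F(z)\|^2=2\Lambda F(z)$.

Under the extra hypothesis, both cases give $\frac12\|\nabla F\|^2\ge\nu F$. GD with step size $1/(2\Lambda)$ then drives $F$ to zero, so $F^*=0$. ∎

**Proof of Theorem 1.** Define the deficit
$$e(x)=\big(\sqrt{2\mu f(x)}-\|\nabla f(x)\|\big)_+.$$
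It is $2L$-Lipschitz and vanishes exactly where $f$ is $\mu$-PL.

At each point $(x,0)$ prescribe the value $0$ and the gradient $(0,e(x))$. For these triples, condition (2) with constant $2L$ reads $|e(x)-e(x')|\le2L\|x-x'\|$. So Wells' theorem gives a $2L$-smooth $h$ on $\mathbb R^{n+1}$ with these values and gradients. Let
$$G(x,y)=f(x)+h(x,y)+3L\,y|y|,$$
which is $9L$-smooth.

The gradient of $G$ is within $2L|y|$ of $(\nabla f(x),\,e(x)+6L|y|)$. Since $\|\nabla f\|+e\ge\sqrt{2\mu f}$,
$$\|\nabla G\|\ge\frac{\|\nabla f\|+e+6L|y|}{\sqrt2}-2L|y|\ge\sqrt{\mu f}+2L|y|\ge\sqrt\mu\,\big(\sqrt f+2\sqrt L\,|y|\big).$$
On the other hand, $e\le\sqrt{2Lf}$ gives
$$G\le f+e|y|+4Ly^2\le\big(\sqrt f+2\sqrt L\,|y|\big)^2.$$
Thus $\frac12\|\nabla G\|^2\ge\frac\mu2G$ everywhere.

On $\{y=0\}$ we have $G=f$ and $\nabla G=(\nabla f,e)$. There, $\|\nabla G\|\le\|\nabla f\|+e=\max\{\|\nabla f\|,\sqrt{2\mu f}\}\le\sqrt{2LG}$. Lemma 2 therefore gives an $F\in\mathrm{PL}(\mu/2,18L)$ with $F^*=0$ that matches $G$ on this hyperplane. ∎

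**Proof of Corollary 1.** Wells' theorem gives an $L$-smooth interpolant. By the right inequality in (3), Lemma 2 turns it into a non-negative $2L$-smooth interpolant. By the left inequality this is $\mu$-PL at each $x_i$, so Theorem 1 applies. ∎

## Appendix B No Extra Variable

### B.1 Three Tools

We now have to find a usable direction inside $\mathbb R^n$. The first tool is a function that is invisible on $A$ but increases in a fixed direction everywhere else.

Fix an orthogonal decomposition $\mathbb R^n=\mathbb Ru\oplus W\oplus X$, where $\|u\|=1$ and $W$ may be $\{0\}$. Write $z=yu+z_W+z_X$, and let $d(z)=\mathrm{dist}(z,A)$.

**Lemma 3 (a hidden slope).** *Let $K,M\ge1$, and let $A$ be a finite set with $\|a-a'\|\le M\|(a-a')_X\|$ for all $a,a'\in A$. There is a $14KM^2$-smooth function $H$ that matches the zero function on $A$, such that at every $z$ the number $t=\partial_uH(z)$ satisfies*
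$$d(z)\le2t,\qquad\|(\nabla H(z))_W\|\le t/K,\qquad H(z)\le3t^2/K.$$

*Proof.* Let $\Lambda=7KM^2$ and define
$$\rho(z)=\big(K^2y^2+\|z_W\|^2+K^2M^2\|z_X\|^2\big)^{1/2},\qquad q(z)=y\,\rho(z)+2KM^2\|z_X\|^2.$$
The function $r(v)=\langle v,u\rangle\|v\|$ is $C^1$ and has Hessian of norm at most 3 away from the origin, so it is 3-smooth. We have $y\rho(z)=r(Bz)/K$ for a linear map $B$ of norm at most $KM$. Hence $q$ is $\Lambda$-smooth, with $q(0)=0$ and $\nabla q(0)=0$.

For $z\neq0$ we have $\partial_uq=\rho+K^2y^2/\rho$ and $(\nabla q)_W=y\,z_W/\rho$. Using $|y|\le\rho/K$, we get at every point
$$\partial_uq\ge\rho\ge\|z\|,\qquad\|(\nabla q)_W\|\le\rho/K,\qquad\|\nabla q\|\le\Lambda\rho,\qquad q\le3\rho^2/K.\tag{4}$$
If $z=a-a'$ with $a,a'\in A$, then $|y|\le M\|z_X\|$ and $\rho(z)\le\sqrt2KM\|z_X\|$. Therefore $q(a-a')\ge0$.

Now set
$$m(w)=\min_{a\in A}q(w-a),\qquad H(z)=\max_w\{m(w)-\Lambda\|z-w\|^2\}.$$
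The function $-m$ is $\Lambda$-weakly convex, so $H$ is $2\Lambda$-smooth by Lemma 1. For $a\in A$ we have $m(a)=0$ and $m(w)\le\frac\Lambda2\|w-a\|^2$. So the maximizer for $z=a$ is $w=a$, which gives $H(a)=0$ and $\nabla H(a)=0$.

For a general $z$ with maximizer $w$, Lemma 1 and the subdifferential formula for a finite maximum give
$$\nabla H(z)=2\Lambda(w-z)=\sum_{a\in A}\lambda_a\nabla q(w-a),$$
where the weights $\lambda_a\ge0$ sum to one. By (4), $t\ge\sum_a\lambda_a\rho(w-a)$. Using (4) again, $\|(\nabla H(z))_W\|\le t/K$ and $\|w-z\|\le t/2$.

Moreover, some $a\in A$ has $\rho(w-a)\le t$. For this $a$ we get $d(z)\le\|z-w\|+\|w-a\|\le2t$ and $H(z)\le q(w-a)\le3t^2/K$. ∎

**Random subspaces.** Let $v\ne0$ be fixed and let $E\subset\mathbb R^n$ be a uniformly random subspace of dimension $j<n$. Lemma 2.2 of Dasgupta and Gupta [2003] states that for $0<\beta<1$,
$$\Pr\big[\|v_E\|^2\le\beta\tfrac jn\|v\|^2\big]\le\exp\big(\tfrac j2(1-\beta+\ln\beta)\big).$$
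If $j\ge n/4$ and $\delta\le1/4$, then taking $\beta=n\delta^2/j\le4\delta^2$ gives
$$\Pr\big[\|v_E\|\le\delta\|v\|\big]\le(4\delta)^j.\tag{5}$$

The last tool rotates gradients by placing a small toilet flush at each data point.

**Lemma 4 (rotating gradients).** *Let $n\ge2$ and let $G$ be $\Lambda$-smooth. Let $A$ be finite with $\|a-a'\|\ge\|\nabla G(a)\|/\Lambda$ for distinct $a,a'\in A$, and let vectors $v_a$ satisfy $\|v_a\|=\|\nabla G(a)\|$. There is a diffeomorphism $\Psi$ fixing each point of $A$ such that $\tilde G=G\circ\Psi$ is $C\Lambda$-smooth, $\nabla\tilde G(a)=v_a$ on $A$, and $\|\nabla\tilde G(z)\|\ge c\|\nabla G(\Psi(z))\|$ everywhere.*

*Proof.* The open balls with centres $a$ and radii $r_a=\|\nabla G(a)\|/(2\Lambda)$ are disjoint, and none contains another point of $A$. Fix a $C^\infty$ function $\chi$ equal to 1 on $(-\infty,1/3]$ and to 0 on $[2/3,\infty)$.

When $r_a>0$, choose a skew-symmetric $J_a$ with $\|J_a\|\le\pi$ and $\exp(J_a)v_a=\nabla G(a)$. On the ball around $a$ set
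$$\Psi(a+z)=a+\exp\big(\chi(\|z\|/r_a)J_a\big)z,$$
and let $\Psi$ be the identity elsewhere. Its inverse has the same form with $-J_a$.

On each ball, $D\Psi$ and $D\Psi^{-1}$ have norm at most $1+\pi\sup|\chi'|$, and $\|D^2\Psi\|\le C/r_a$. Also $\Psi$ preserves the ball, and $\|\nabla G\|\le3\Lambda r_a$ on it. All claims now follow from $\nabla\tilde G=(D\Psi)^\top(\nabla G\circ\Psi)$ and $D\Psi(a)=\exp(J_a)$. ∎

### B.2 Upper Bounds

In both proofs we build a smooth $G$ that matches $f$ on $A$ and satisfies $\frac12\|\nabla G\|^2\ge\nu G$ everywhere. Lemma 2 then gives $F$. It preserves the match because $\|\nabla f\|^2\le2Lf$ on $A$.

**Proof of Theorem 2(a).** Let $k=\lfloor(n-1)/2\rfloor$, which is at least $n/4$. Choose the decomposition uniformly at random with $\dim W=k$ and $\dim X=n-1-k\ge k$. Set
$$M=4N^{2/k},\qquad\theta=\tfrac14(3N)^{-1/k}.$$
By (5) and a union bound, the hypothesis of Lemma 3 fails with probability at most $1/2$. Similarly, the condition
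$$\|(\nabla f(a))_W\|\ge\theta\|\nabla f(a)\|\quad\text{for all }a\in A$$
fails with probability at most $1/3$. Fix a decomposition for which both hold.

Take $H$ from Lemma 3 with $K=4/\theta$, and let $G=f+2KLH$. This function matches $f$ on $A$ and is $29K^2M^2L$-smooth.

Fix $z$, let $a$ be a nearest point of $A$, and write $g=\nabla f(a)$ and $\tau=2KLt$. We have $\|\nabla f(z)-g\|\le2Lt=\theta\tau/4$. Therefore
$$\partial_uG(z)\ge\tfrac34\tau-\|g\|,\qquad\|(\nabla G(z))_W\|\ge\theta\big(\|g\|-\tfrac12\tau\big).$$
So $S=\|\nabla G(z)\|/\theta$ is at least both $\frac34\tau-\|g\|$ and $\|g\|-\frac12\tau$. Adding these bounds gives $\tau\le8S$, and hence $\|g\|\le5S$ and $Lt\le S$. Using (1) at $a$, smoothness of $f$, and Lemma 3,
$$G(z)\le\frac{\|g\|^2}{2\mu}+2\|g\|t+2Lt^2+6Lt^2\le\frac{31S^2}{\mu}.$$
Thus $\nu=\theta^2\mu/62$ works. Lemma 2 gives $L'/\mu'\le CM^2\theta^{-4}L/\mu\le CN^{8/k}L/\mu$. ∎

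**Proof of Theorem 2(b).** Take $W=\{0\}$, $X=u^\perp$, $K=1$ and $M=4N^{2/(n-1)}$. By (5), some $u$ satisfies the hypothesis of Lemma 3. Let $H$ be the resulting function.

By Lemma 4 there is an $\tilde L$-smooth $\tilde f$, with $\tilde L=CL\ge L$, such that $\tilde f(a)=f(a)$ and $\nabla\tilde f(a)=\|\nabla f(a)\|u$ on $A$. The function $G_0=\tilde f+4\tilde LH$ is $57M^2\tilde L$-smooth and matches $\tilde f$ on $A$.

Fix $z$, let $a$ be a nearest point of $A$, and let $\gamma=\|\nabla f(a)\|$. Lemma 3 gives
$$\partial_uG_0(z)\ge\gamma-2\tilde Lt+4\tilde Lt=\gamma+2\tilde Lt,\qquad G_0(z)\le\frac{\gamma^2}{2\mu}+2\gamma t+14\tilde Lt^2.$$
Comparing term by term shows that $\frac12\|\nabla G_0\|^2\ge\frac\mu7G_0$.

The separation hypothesis of Lemma 4 also holds for $G_0$, since its smoothness constant is at least $L$. We use the lemma to rotate the gradients back to $\nabla f(a)$. The result $G=G_0\circ\Psi$ matches $f$ on $A$, is $CM^2L$-smooth, and satisfies $\frac12\|\nabla G\|^2\ge c\mu G$. Lemma 2 gives $L'/\mu'\le CM^2L/\mu$. ∎

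### B.3 Lower Bound

Let $j=\lfloor n/2\rfloor$ and $i=n-1-j\le j$. Write points of $\mathbb R^n$ as $(\xi,s,\eta)\in\mathbb R^i\times\mathbb R\times\mathbb R^j$, and consider the spheres
$$\Sigma_0=\{(\xi,s,0):\|\xi\|^2+s^2=1\},\qquad\Sigma_1=\{(0,s',\eta):(s'-1)^2+\|\eta\|^2=1\}.$$
The squared distance between a point of $\Sigma_0$ and a point of $\Sigma_1$ is $1+2s'(1-s)\ge1$.

**A smooth PL function cannot be below a level $\ell$ on $\Sigma_0$ and above it on $\Sigma_1$.** Suppose that $F\in\mathrm{PL}(\mu',L')$ has $F<\ell$ on $\Sigma_0$ and $F>\ell$ on $\Sigma_1$. The maps $T_\lambda=\mathrm{id}-\lambda\nabla F/L'$ with $\lambda\in[0,1]$ do not increase $F$. So for each $k$, the inclusion of $\Sigma_0$ is homotopic to $T_1^k|_{\Sigma_0}$ within $\{F<\ell\}$.

GD converges linearly, so $F\circ T_1^k\to F^*<\ell$ uniformly on the flat ball bounded by $\Sigma_0$. For large $k$, the map $T_1^k$ sends this whole ball into $\{F<\ell\}$. Hence $\Sigma_0$ is null-homotopic in $\{F<\ell\}\subset\mathbb R^n\setminus\Sigma_1$.

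However, the continuous map
$$(\xi,s,\eta)\mapsto\Big(\xi,\ \sqrt{(s-1)^2+\|\eta\|^2}-1\Big)$$
sends $\mathbb R^n\setminus\Sigma_1$ into $\mathbb R^{i+1}\setminus\{0\}$. On $\Sigma_0$ it is the reflection $(\xi,s)\mapsto(\xi,-s)$ of the unit sphere, which is not null-homotopic in $\mathbb R^{i+1}\setminus\{0\}$. This is a contradiction.

**Proof of Theorem 2(c).** Let $h=24N^{-1/j}$. If $h>1$, then for small $c$ it is enough to show $L'/\mu'\ge L/\mu$. For this, take $f=\frac12\|\cdot\|^2$, $\mu=L=1$, and a single non-zero point. So assume $h\le1$.

Wells' theorem gives a 4-smooth function with value 0 on $\Sigma_0$, value 1 on $\Sigma_1$, and zero gradient on both. Lemma 2 turns it into a non-negative 8-smooth $\psi$ with the same properties. For $0<\varepsilon\le\min\{h,1/4\}$ define
$$f=1+\psi+\varepsilon\big(1+\sin(s/2)\big),$$
which is $L$-smooth with $L=9$. We have $f\le3/2$ on $\Sigma_0$ and $2\le f\le5/2$ on $\Sigma_1$. On both spheres, $\frac\varepsilon2\cos1\le\|\nabla f\|\le\frac\varepsilon2$. So $f$ is $\mu$-PL there with $\mu=\varepsilon^2/100$. By the claim above, no smooth PL function matches $f$ on all of $\Sigma_0\cup\Sigma_1$.

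Let $A$ be the union of a maximal subset of each sphere with pairwise distances at least $h$. This set is separated, since $\|\nabla f\|/L\le h$ on it. Comparing the volumes of balls of radius $h/2$ with that of a spherical shell shows that each of the two subsets has at most $2(j+1)(1+2/h)^j\le(12/h)^j$ points. Hence $|A|\le2N/2^j\le N$.

Suppose that $F\in\mathrm{PL}(\mu',L')$ matches $f$ on $A$. Every point of either sphere is within $h$ of a point of $A$ on the same sphere. If $L'h^2<1/4$, then $F$ changes by less than $\frac18+\frac18$ between these two points. This gives $F<7/4$ on $\Sigma_0$ and $F>7/4$ on $\Sigma_1$, which is impossible. So $L'\ge1/(4h^2)$.

Finally, $F^*\le3/2$, so the PL inequality at a point of $A\cap\Sigma_1$ gives $\mu'\le\varepsilon^2/4=25\mu$. Therefore
$$\frac{L'}{\mu'}\ge\frac1{900h^2}\cdot\frac L\mu=c\,N^{2/j}\,\frac L\mu.\qquad∎$$

## Appendix C Replacing Strong Convexity (Again)

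The first four paragraphs prove Theorem 3.

**A non-convex rate implies a PL rate.** Let $k=T_{\rm NC}(\mu,L)$ be finite. On a function in $\mathrm{PL}(2\mu,L)$, some $j\le k$ has $2\mu\Delta_j\le\frac12\|\nabla f(x_j)\|^2\le\mu\max\{\Delta_0,\Delta_j\}$. This gives $\Delta_j\le\Delta_0/2$.

**A PL rate implies a non-convex rate.** Let $k<T_{\rm NC}(\mu,L)$. Then there is a run on an $L$-smooth $f$, bounded below, with $\frac12\|\nabla f(x_j)\|^2>\mu\max\{\Delta_0,\Delta_j\}$ for all $j\le k$. In particular $\Delta_0>0$.

The non-negative function $f-\inf f+2\Delta_0$ is $(\mu/3)$-PL at $x_0,\dots,x_k$. Apply Theorem 1 to it, and add a constant so that the result $F\in\mathrm{PL}(\mu/6,18L)$ has $F(\cdot,0)=f$. The iterates on $F$ are $(x_j,0)$ for $j\le k$. Their optimality gaps are $\Delta_j+2\Delta_0$, which is more than half of the initial gap $3\Delta_0$. Hence $k<T_{\rm PL}(\mu/6,18L)$.

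**Statement 2 implies statement 1.** Under PL we have $\|\nabla f(x_k)\|^2/(1+\Delta_k)\ge2\mu\Delta_k/(1+\Delta_k)$.

**Statement 1 implies statement 2.** If statement 2 fails, then on some run the function $f-\inf f+1$ is $\mu$-PL at all iterates, for some $\mu>0$. Theorem 1 and a constant shift give a smooth PL function on which the iterates are $(x_k,0)$. All of their optimality gaps are at least 1. ∎

**Proof of Proposition 1.** Choose compactly supported $C^\infty$ functions $\chi_1,\chi_2:\mathbb R^n\to[0,1]$ and $\alpha,\beta:\mathbb R\to[0,1]$ such that:

- $\chi_2=1$ on $A$, and $\nabla f\ne0$ on the support of $\chi_2$;
- $\chi_1=1$ on an open ball containing the support of $\chi_2$;
- $\alpha$ is supported in $[-1,1]$, equals 1 only at 0, and has $y\alpha'(y)\le0$;
- $\beta$ is supported in $[-2,2]$ and equals 1 on $[-1,1]$.

Let $b=1+\max_Af$ and $w(x)=\chi_1(x)(f(x)-\|x\|^2-b)$. Take $R>2+\frac12\sup|w|\sup|\beta'|$, let $p(y)=y^2+2Ry$, and define
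$$F(x,y)=\|x\|^2+b+p(y)\big(1-\chi_2(x)\alpha(y)\big)+w(x)\beta(y).$$
Then $F(x,0)=\chi_1f+(1-\chi_1)(\|x\|^2+b)$ and $\partial_yF(x,0)=2R(1-\chi_2(x))$. This gives the second and third properties.

Outside the compact set $Z=\mathrm{supp}\,\chi_1\times[-2,2]$ we have $F=\|x\|^2+(y+R)^2+b-R^2$. We check that $F$ has no stationary point in $Z$. For $1\le|y|\le2$, we have $\partial_yF=2(y+R)+w\beta'>0$. For $|y|\le1$,
$$\partial_yF=p'(y)(1-\chi_2\alpha)-\chi_2\,p(y)\alpha'(y),$$
and both terms are non-negative because $p'>0$ and $p(y)$ has the sign of $y$. The first term vanishes only if $y=0$ and $\chi_2(x)=1$. At such a point, $\nabla_xF=\nabla f(x)\ne0$.

So $(0,-R)$ is the only stationary point, and it is the unique minimizer because $F$ is coercive. The ratio $\frac12\|\nabla F\|^2/(F-F^*)$ is continuous and positive on $Z$, and equals 2 at all other non-optimal points. Hence $F$ is PL. Its Hessian is continuous, and constant outside $Z$, so $F$ is smooth. ∎

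**Proof of Corollary 2.** In each of the two examples, apply Proposition 1 with $A$ the closure of the set of iterates. For BFGS, extend the initial matrix by a diagonal entry equal to 1.

By induction, all steps and gradients have last coordinate zero, and the BFGS matrices stay block diagonal. So the search directions are those of the original run, with a zero appended. The second property in Proposition 1 preserves each line search function on a neighbourhood of the segment between consecutive iterates, and thus preserves its local minimizers there. The third property shows that a unique global minimizer along a search line remains one.

Hence $(x_k,0)$ is a valid run on $F$, and its gradients $(\nabla f(x_k),0)$ stay bounded away from zero. ∎
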